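# Recurrence in a Trapping Region: Search, Escape Rates, and Exponentially Small Bit Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how the recurrence entropy of Sibai and Mallada depends on the deadline $\tau$ within which trajectories must return to a target set. Consider a locally Lipschitz control system with a compact trapping region, from every point of which the interior of the target is reachable. We show that its recurrence entropy decays exponentially in $\tau$, and so does the bit rate of an algorithm that meets every deadline from every initial state. The exponent is at least the value $\Gamma$ of a blind search game. Under linearized controllability, $\Gamma$ is the fastest rate at which an open-loop input can drain volume into the target.

The bound is sharp for systems with a mixing hyperbolic attractor, controllable linearizations, and small inputs, apart from countably many sizes of the target. If such a system is periodically forced, the exponent is exactly $\Gamma$. If it is autonomous, its upper and lower exponents converge to the classical escape rate through the target as the input amplitude tends to zero. Without a trapping region, the decay can be as slow as $1/\tau$.

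## 1 Introduction

Entropy in control theory measures how fast a controller must receive information in order to perform a task. For the task of keeping the state in a set, the relevant notions are the topological feedback entropy of Nair, Evans, Mareels, and Moran [1] and the invariance entropy of Colonius and Kawan [2]. The latter is the growth rate of the number of open-loop inputs that the task requires.

Sibai and Mallada [3, 4] replaced invariance by $\tau$-recurrence, which asks the state to visit a set $Q$ at least once in every time interval of length $\tau$. They showed that the resulting entropy $h_{\rm rec}(\tau,Q)$ is at most the invariance entropy and is nonincreasing in $\tau$. Their bounds do not say how much information a longer deadline saves. The upper bound of [3], a Lipschitz constant times a dimension, does not tend to zero as $\tau$ grows. The lower bound vanishes as soon as the divergence is nonpositive somewhere near $Q$. Sending one message per return suggests a cost of order $1/\tau$.

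In this work, we show that the cost is exponentially small when trajectories stay bounded, and we identify the exponent for weakly actuated hyperbolic systems.

1. **Upper bound.** Suppose that the system has a compact trapping region from all of which $\operatorname{int}Q$ is reachable. Then $h_{\rm rec}(\tau,Q)=O(e^{-\gamma\tau})$ for every $\gamma$ below a positive *search exponent* $\Gamma$ (Theorem 2). A causal algorithm with a finite codebook attains this bound (Theorem 5).
2. **Escape rates.** If, in addition, some input has controllable linearizations, then $\Gamma$ is the best open-loop escape rate of volume through $\operatorname{int}Q$ (Theorem 1).
3. **Converse.** Suppose that the uncontrolled system has a mixing hyperbolic attractor and controllable linearizations, that the inputs are small, and that the exponent does not jump when $Q$ is enlarged. For periodically forced systems,
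$$\lim_{\tau\to\infty}-\frac1\tau\ln h_{\rm rec}(\tau,Q)=\Gamma$$
(Theorem 3). For autonomous systems, the upper and lower limits both tend to the uncontrolled escape rate as the input amplitude tends to zero (Theorem 4).

The saving arises because most returns need no communication. A random open-loop input finds $Q$ before the deadline except with exponentially small probability. The sensor only has to select, from a short list of such inputs, one that will not fail for an exponentially long time.

*Related Work:* The closest work is [3] and its journal version [4], which also constructs recurrence-enforcing controllers from a finite alphabet. We know of no earlier result on the rate of decay in $\tau$.

Escape rates were used to bound invariance entropy from below by Kawan and Da Silva [5] and Kawan [6]. Our converse starts from the same volume-counting principle, which goes back to [2]. In those papers the entropy is compared with a rate of escape *from* $Q$. Here it is the exponent of the entropy that equals a rate of escape *into* $Q$. Strict and non-strict invariance entropies can differ [7], so we treat both versions of recurrence entropy.

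Our random covering argument is the classical passage from fractional to integral covers [8]. Its use here resembles the construction of universal traversal sequences from random walks [9]. Search games are surveyed in [10].

The graph transform and volume estimates in Section 6 are versions of standard tools [11, 12, 13], which we prove in the form needed. For uncontrolled systems, escape through holes is studied in [14, 15], and its relation to hitting times in [16].

*Organization of the Paper:* Section 2 describes the system and recalls recurrence entropy. Section 3 defines the search exponent and relates it to escape rates. Section 4 proves a covering lemma, which gives the upper bound in Section 5. Section 6 develops estimates near a hyperbolic attractor, which give the lower bounds in Section 7. Section 8 presents the algorithm, and Section 9 concludes.

## 2 Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\lambda_k$ for $k$-dimensional volume. The closed and open $\varepsilon$-neighborhoods of a set $Q$ are $N_\varepsilon(Q)$ and $Q^\varepsilon$. The logarithm $\log$ has base 2, and $\ln0=-\infty$.

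### 2.1 System description

We consider systems
$$\dot x(t)=f(t,x(t),u(t)),\qquad x(t)\in\mathbb R^n. \tag{1}$$
The input $u$ belongs to the set $\mathcal U$ of all piecewise continuous functions with values in a compact set $U\subset\mathbb R^m$. The map $f$ is continuous, 1-periodic in $t$, and locally Lipschitz in $x$ uniformly in $(t,u)$. This includes the autonomous systems of [3]. The solution starting from $x$ at time $0$ is $\xi(x,u,t)$. The target $Q$ is compact.

**Assumption 1 (Trapping region).** There are compact sets $X\supseteq Q$ and $X'$ such that, for all $x\in X$ and $u\in\mathcal U$, the solution exists and lies in $X'$ for $t\in[0,1]$, and $\xi(x,u,1)\in X$.

For an autonomous system, any compact set that contains $Q$ and is forward invariant under all inputs will do. Assumption 1 is in force throughout, except in Example 1. By Grönwall's inequality, there is $L>0$ with
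$$|\xi(x,u,t)-\xi(y,u,t)|\le e^{Lt}|x-y|\qquad(x,y\in X,\ t\ge0). \tag{2}$$

**Assumption 2 (Reachability).** For every $x\in X$ there are $u\in\mathcal U$ and $t\ge0$ with $\xi(x,u,t)\in\operatorname{int}Q$.

### 2.2 Recurrence entropy

**Definition 1 (Recurrence entropy [3]).** A trajectory is *$(T,\varepsilon,\tau,Q)$-recurrent* if it meets $N_\varepsilon(Q)$ during every closed interval of length $\tau$ in $[0,T]$. Let $r_{\rm rec}(T,\varepsilon,\tau,Q)$ be the least size of a set of inputs that contains, for each $x\in Q$, an input producing such a trajectory from $x$. The *recurrence entropy* and the *strict recurrence entropy* are
$$h_{\rm rec}(\tau,Q)=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac{\log r_{\rm rec}(T,\varepsilon,\tau,Q)}T,\qquad h^*_{\rm rec}(\tau,Q)=\limsup_{T\to\infty}\frac{\log r_{\rm rec}(T,0,\tau,Q)}T.$$

The limit in $\varepsilon$ is a supremum, and $h_{\rm rec}\le h^*_{\rm rec}$. We study the *deadline exponents*
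$$\underline\alpha(Q)=\liminf_{\tau\to\infty}-\frac1\tau\ln h^*_{\rm rec}(\tau,Q),\qquad \overline\alpha(Q)=\limsup_{\tau\to\infty}-\frac1\tau\ln h_{\rm rec}(\tau,Q).$$
We always have $\underline\alpha\le\overline\alpha$. If both equal a finite number $\alpha$, then both entropies are $e^{-(\alpha+o(1))\tau}$.

## 3 The Search Exponent

In this section, we define the exponent that governs our bounds and express it as an optimal escape rate.

### 3.1 Blind search

For an open set $O$, an input $u$, and $S\ge0$, define the compact set of states that avoid $O$:
$$\mathcal A_u(O,S)=\{x\in X:\ \xi(x,u,t)\notin O\text{ for all }t\in[0,S]\}.$$
A *random input* is a finitely supported probability measure $\mu$ on $\mathcal U$. In the following game, one player chooses a random input. The other chooses an initial state and tries to avoid $O$.

**Definition 2 (Search exponent).** For integers $S\ge1$, let
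$$\beta(O,S)=\inf_\mu\ \sup_{x\in X}\ \mu\{u: x\in\mathcal A_u(O,S)\},\qquad \Gamma(O)=\sup_{S}\,-\frac1S\ln\beta(O,S)\in[0,\infty].$$

**Lemma 1.** *We have $\Gamma(O)=\lim_{S\to\infty}-\frac1S\ln\beta(O,S)$. Moreover, $\Gamma(\operatorname{int}Q)>0$ if and only if Assumption 2 holds.*

*Proof.* The state lies in $X$ at integer times. Concatenating independent random inputs therefore gives $\beta(O,S+S')\le\beta(O,S)\beta(O,S')$, and Fekete's lemma gives the limit.

Under Assumption 2, continuity and compactness provide an integer $S$ and $K$ inputs such that each $x\in X$ reaches $\operatorname{int}Q$ by time $S$ under one of them. The uniform measure on these inputs gives $\beta(\operatorname{int}Q,S)\le1-1/K$. Conversely, if some state cannot reach $\operatorname{int}Q$, then $\beta(\operatorname{int}Q,S)=1$ for all $S$. ∎

The function $\Gamma$ is monotone in $O$. We write $\Gamma(Q+)=\inf_{\varepsilon>0}\Gamma(Q^\varepsilon)$.

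**Remark 1.** Fix a compact set $Q_0$ and let $Q=N_a(Q_0)$, for example a ball of radius $a$. Then $\Gamma(\operatorname{int}Q)=\Gamma(Q+)$ at every continuity point of the monotone function $a\mapsto\Gamma(Q_0^a)$, hence for all but countably many $a>0$. Escape rates can have jumps even without control [15].

### 3.2 Relation to escape rates

Define the least volume that avoids $O$ under an open-loop input:
$$v(O,S)=\inf_{u\in\mathcal U}\lambda_n(\mathcal A_u(O,S)).$$

**Assumption 3 (Linearized controllability).** The derivatives of $f$ in $(x,u)$ exist and are continuous. There are an integer $s\ge1$ and a continuous input $u^\circ:[0,s]\to\operatorname{int}U$ such that, for every $x\in X$, the linearization of (1) along $\xi(x,u^\circ,\cdot)$ is controllable on $[0,s]$.

Such inputs are the universal nonsingular controls of Sontag [17], restricted to $X$. For $\dot x=f_0(t,x)+u$ with $0\in\operatorname{int}U$, one can take $u^\circ=0$.

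**Theorem 1 (Optimal escape rate).** *Under Assumptions 1 and 3, every open set $O$ satisfies*
$$\Gamma(O)=\lim_{S\to\infty}-\frac1S\ln v(O,S).$$

*Proof.* Since $v$ is monotone in $S$, by Lemma 1 it suffices to prove, for integers $S$,
$$v(O,S)\le\lambda_n(X)\,\beta(O,S),\qquad \beta(O,s+S)\le C\,v(O,S). \tag{3}$$
The first inequality follows by integrating $\mu\{u:x\in\mathcal A_u(O,S)\}$ over $x\in X$.

For the second, controllability and compactness give continuous functions $w_1,\dots,w_M$ with the following property. If $u_a=u^\circ+\sum_i a_iw_i$, then $\Phi(x,a)=\xi(x,u_a,s)$ has rank $n$ in $a$ at $a=0$, for every $x\in X$.

Near any point $(x,0)$, we can choose $n$ coordinates of $a$ in which the derivative of $\Phi$ is close to a fixed invertible matrix. With the other variables fixed, $\Phi$ is injective in these coordinates and its Jacobian is bounded below. Cover $X\times\{0\}$ by finitely many such neighborhoods, and let $a$ be uniform on a sufficiently small cube around $0$. Then $u_a$ is admissible. By Fubini's theorem, $\Phi(x,a)$ has a density bounded by a constant $C$ independent of $x$.

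Fix $u\in\mathcal U$ and $\kappa>0$. Round $a$ to a point $\hat a$ of a finite grid in the cube, so fine that $|\Phi(x,a)-\Phi(x,\hat a)|\le\kappa$ for all $x\in X$. Consider the random input that applies $u_{\hat a}$ and then $u$. From any $x$, it avoids $O$ up to time $s+S$ only if $\Phi(x,a)\in N_\kappa(\mathcal A_u(O,S))$. Hence
$$\beta(O,s+S)\le C\lambda_n\big(N_\kappa(\mathcal A_u(O,S))\big).$$
Let $\kappa\to0$, using compactness of $\mathcal A_u(O,S)$, and take the infimum over $u$. ∎

## 4 Covering Lemma

In this section, we turn a random input into a small deterministic codebook.

Fix an integer $S\ge1$, a number $b\in(0,1)$, and a random input $\mu$ such that
$$\mu\{u:x\in\mathcal A_u(\operatorname{int}Q,S)\}\le b\qquad\text{for all }x\in X. \tag{4}$$
Let $\ell$ be an integer for which $N=\lfloor b^{-\ell}/2\rfloor\ge1$. Divide time into closed *blocks* of length $S$, and group these into *frames* of $N$ blocks. A trajectory *passes* a frame if it visits $Q$ in the first block of the frame, and in at least one of any $\ell$ consecutive blocks of the frame.

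**Lemma 2 (Covering Lemma).** *There is a constant $C$ such that, for every integer $I\ge1$, there is a set $\mathcal C_I\subset\mathcal U$ with*
$$|\mathcal C_I|\le C\,I\left(\frac2{1-b}\right)^I$$
*that contains, for each $x\in X$, an input whose trajectory from $x$ passes the first $I$ frames.*

*Proof.* We first create a margin. Let $O_\sigma$ be the set of points at distance greater than $\sigma$ from $\mathbb R^n\setminus Q$. For each $x\in X$, the finitely many inputs in the support of $\mu$ that take $x$ into $\operatorname{int}Q$ by time $S$ also take a neighborhood of $x$ into some $O_\sigma$. By compactness, (4) holds with $O_\sigma$ in place of $\operatorname{int}Q$, for a single $\sigma>0$.

Draw the inputs on successive blocks independently from $\mu$. Each block starts in $X$. Given the past, it therefore misses $O_\sigma$ with probability at most $b$, and any $\ell$ specified future blocks all miss with probability at most $b^\ell$. Condition on the first block of a frame and take a union bound over the later runs. This shows that, given the past, the frame is passed with $O_\sigma$ in place of $Q$ with probability at least
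$$(1-b)(1-Nb^\ell)\ge\pi:=\frac{1-b}2.$$
From each initial state, the first $I$ frames are thus passed in this stronger sense with probability at least $\pi^I$.

Let $T=INS$. Choose a $\sigma e^{-LT}$-dense set $Z\subset X$ with $\ln|Z|\le nLT+O(1)$. Draw $M=\lceil\pi^{-I}(1+\ln|Z|)\rceil$ independent inputs as above. The probability that all of them fail for some $z\in Z$ is at most
$$|Z|\exp(-M\pi^I)<1.$$
Let $\mathcal C_I$ be an outcome for which this does not happen. It has the stated size.

Given $x\in X$, choose $z\in Z$ with $|x-z|\le\sigma e^{-LT}$ and an input that succeeds for $z$. By (2), the trajectory from $x$ lies in $Q$ at every time in $[0,T]$ at which the trajectory from $z$ lies in $O_\sigma$. ∎

## 5 Upper Bound on Recurrence Entropy

In this section, we prove exponential decay and show that it can fail without a trapping region.

**Theorem 2 (Upper bound).** *Suppose that Assumption 1 and condition (4) hold. Let $\ell=\lfloor\tau/S\rfloor-1$ and $N=\lfloor b^{-\ell}/2\rfloor$. If $N\ge1$, then*
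$$h_{\rm rec}(\tau,Q)\le h^*_{\rm rec}(\tau,Q)\le\frac1{NS}\log\frac2{1-b}. \tag{5}$$
*Consequently, under Assumptions 1 and 2,*
$$\underline\alpha(Q)\ge\Gamma(\operatorname{int}Q)>0.$$

*Proof.* An interval of length $\tau\ge(\ell+1)S$ contains $\ell$ consecutive blocks. These either include the first block of a frame or lie within one frame. A trajectory that passes the first $I=\lceil T/(NS)\rceil$ frames is therefore $(T,0,\tau,Q)$-recurrent. Thus $r_{\rm rec}(T,0,\tau,Q)\le|\mathcal C_I|$, and Lemma 2 gives (5).

Now let $0<\gamma<\Gamma(\operatorname{int}Q)$. By Definition 2, condition (4) holds for some $S$ and $\mu$ with $b=e^{-\gamma S}$. For large $\tau$ we have $N\ge\frac14e^{\gamma(\tau-2S)}$, so the right side of (5) is $O(e^{-\gamma\tau})$. Positivity of $\Gamma(\operatorname{int}Q)$ follows from Lemma 1. ∎

**Remark 2.** Neither the dimension nor the Lipschitz constant appears in (5). They determine the size of $Z$, but the number of bits depends on $Z$ only through $\log\ln|Z|$. It is also enough that the assumptions hold after restricting the inputs to a compact subset of $U$.

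**Example 1 (No trapping region).** Consider the scalar system $\dot x=F(x)+u$. Here $F$ is smooth and nondecreasing, $F=0$ on $(-\infty,0]$, and $F'=1$ on $[1,\infty)$. Let $|u|\le\rho$ with $\rho>F(4)$, and let $Q=[2,3]$. We claim that $h_{\rm rec}(\tau,Q)$ has exact order $1/\tau$.

Put $c=1/(4\rho)$. After a visit to $N_{1/2}(Q)$, a trajectory remains in $[1,4]$ for time at least $c$. Along a $(T,\frac12,\tau,Q)$-recurrent trajectory we therefore have
$$\partial_x\xi(x,u,T)\ge\exp\big(c\lfloor T/(\tau+c)\rfloor\big).$$
The endpoints of these trajectories lie in a bounded interval independent of $T$ and $u$. Each input thus serves a set of initial states of length $O(e^{-cT/(\tau+c)})$, and so $h_{\rm rec}(\tau,Q)\ge c/((\tau+c)\ln2)$.

Conversely, each $x\in Q$ can be steered into $(-2,-1)$, parked there with $u=0$, and steered back into $\operatorname{int}Q$. The same input works on a neighborhood of $x$ that does not depend on the parking time. For large $\tau$, a fixed number of inputs therefore returns all of $Q$ to $Q$ at time $\tau$. Concatenating them gives $h^*_{\rm rec}(\tau,Q)=O(1/\tau)$.

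## 6 Lemmas on Hyperbolic Attractors

In this section, we prepare the converse. All estimates must be uniform over inputs, since the controller may use any of them.

### 6.1 Setting and local coordinates

**Assumption 4 (Hyperbolic attractor).** The system is
$$\dot x=f_0(t,x)+G(t,x)u,\qquad |u|\le\rho,$$
where $f_0$ and $G$ are $C^2$ and 1-periodic in $t$. The uncontrolled solution $\varphi_t(x)=\xi(x,0,t)$ satisfies $\varphi_1(X)\subset\operatorname{int}X$. The set $\Lambda=\bigcap_{j\ge0}\varphi_j(X)$ satisfies one of the following, with $k=\dim E^u\ge1$.

- **(F) Forced case.** $\Lambda$ is a topologically mixing hyperbolic set of the map $\varphi_1$, with splitting $E^u\oplus E^s$.
- **(A) Autonomous case.** $f_0$ and $G$ do not depend on $t$. The set $\Lambda$ is a topologically mixing hyperbolic set of the flow, without equilibria, with splitting $E^u\oplus E^s\oplus\mathbb Rf_0$.

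Case (F) includes forced equations whose period map has a Plykin attractor or a solenoid. Case (A) includes geodesic flows of compact negatively curved surfaces, embedded as attractors in $\mathbb R^n$. For small $\rho$, Assumption 1 holds with $X'$ and $L$ independent of $\rho$.

We take a large integer multiple of the period as our unit of time. We can then assume that, on $\Lambda$, the map $D\varphi_1$ expands $E^u$ and contracts $E^s$ by factors of at least 10. A change of unit multiplies all exponents by the same factor, so it preserves the inequalities between them.

The letter $C$ denotes constants that depend only on $f_0$, $G$, and $X$. Positive constants $c$ and $C'$ may also depend on the auxiliary parameters chosen below. No constant depends on the input, the initial state, $\tau$, or $T$.

*Steps.* A *step* is a map $g=\xi(\cdot,u,1)$. An input determines a sequence of steps, and $g^j$ denotes the composition of the first $j$. Near $X$, steps are diffeomorphisms onto their images, with uniform bounds on $Dg$, $(Dg)^{-1}$, and $D^2g$. They converge uniformly to $\varphi_1$ in $C^1$ as $\rho\to0$.

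For each $r'>0$ there is an integer $s_1$ such that, for small $\rho$,
$$Y:=\{\xi(x,u,j):x\in X,\ u\in\mathcal U,\ j\ge s_1\text{ an integer}\}\subset N_{r'}(\Lambda). \tag{6}$$
To see this, choose $s_1$ with $\varphi_{s_1}(X)\subset N_{r'/2}(\Lambda)$ and compare the last $s_1$ steps with $\varphi_{s_1}$. Every step maps $Y$ into itself. In case (A), we also require $\varphi_t(X)\subset N_{r'}(\Lambda)$ for all real $t\ge s_1$.

*Coordinates.* Extend $E^u$ and $E^s$ continuously to a small compact neighborhood $V\subset X$ of $\Lambda$. Write $\mathbb R^n=E_x\oplus F_x$, where $E_x=E^u_x$, and $F_x$ is $E^s_x$ in case (F) and $E^s_x\oplus\mathbb Rf_0(x)$ in case (A). For $a\in E_x$ and $b\in E^s_x$, set
$$\|a+b+\theta f_0(x)\|_x=\max\{|a|,|b|,|\theta|\},$$
omitting $\theta$ in case (F). There is $C_0\ge1$ with $|z|/C_0\le\|z\|_x\le C_0|z|$. We drop the subscript when it is clear, and let $B(x,\delta)=\{y:\|y-x\|_x\le\delta\}$.

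A vector $z=z^E+z^F$ is *unstable at $x$* if $\|z^F\|\le|z^E|$. A $k$-plane is unstable at $x$ if all its vectors are.

In case (A), let $\chi(x)$ be the trace of the orthogonal compression of $Df_0(x)$ to $E_x$. For $x\in\Lambda$, the Jacobian of $D\varphi_1$ on $E_x$ is $\exp\int_0^1\chi(\varphi_tx)\,dt$.

*Links.* Fix $\eta\in(0,1/10]$. Given $r>0$, a *link* is a triple $(x,g,x')$ in which $x,x'\in N_r(\Lambda)$, $g$ is a step, and the *error* $e=g(x)-x'$ satisfies $\|e\|_{x'}\le r$. By uniform continuity, we can fix $r\le1$ so that, for small $\rho$, every link has the following properties.

- **(L1)** The Euclidean ball of radius $3C_0r$ around $x$ lies in $V$. For $y\in B(x,3r)$, the plane $E_y$ is unstable at $x$.
- **(L2)** There are linear maps $P_E:E_x\to E_{x'}$ and $P_F:F_x\to F_{x'}$ such that $\|Dg(y)-P_E\oplus P_F\|\le\eta$ for $y\in B(x,3r)$. We have $\|P_E^{-1}\|\le1/9$, and $P_F$ maps $E^s_x$ into $E^s_{x'}$ with norm at most $1/9$.
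- **(L3)** In case (A), $P_Ff_0(x)=f_0(x')$ and $\big|\ln|\det P_E|-\int_0^1\chi(\varphi_tx)\,dt\big|\le\eta$.

In both cases $\|P_F\|\le1$. A *chain* is a sequence of links $(x_j,g_j,x_{j+1})$.

*Discs.* A *disc over $x$ of radius $\delta\le r$* is a set
$$D=\{x+a+\psi(a):a\in E_x,\ |a|\le\delta\},$$
where $\psi$ is a $C^1$ map into $F_x$ with $\|D\psi\|\le1$ and $\|\psi(0)\|\le\delta$. We call $\psi(0)$ its *offset*, and call the disc *centered* if the offset is zero. A disc lies in $B(x,2\delta)$, and a centered disc lies in $B(x,\delta)$.

### 6.2 Following a chain

**Lemma 3 (One step).** *Let $(x,g,x')$ be a link with error $e$.*

1. *Let $y,\tilde y\in B(x,3r)$, $z=y-\tilde y$, and $z'=g(y)-g(\tilde y)$. If $z$ is unstable at $x$, then $z'$ is unstable at $x'$ and $\|z'\|\ge8\|z\|$. In case (F), if neither is unstable, then $\|z'\|\le\|z\|/4$. The same holds for any vector $z$ and $z'=Dg(y)z$.*
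2. *Let $D$ be a disc over $x$ of radius $\delta\ge\|e\|$. The points of $g(D)-x'$ whose $E_{x'}$-coordinate has length at most $2\delta$ form the graph of a $C^1$ map $\psi'$ on the whole $2\delta$-ball. This map satisfies $\|D\psi'\|\le1$ and*
$$\|\psi'(0)-P_F\psi(0)-e^F\|\le2\eta\|\psi(0)\|+|e^E|. \tag{7}$$

*Proof.* By (L2) and convexity, $\|z'-(P_E\oplus P_F)z\|\le\eta\|z\|$. For unstable $z$, this gives $|z'^E|\ge(9-\eta)\|z\|$ and $\|z'^F\|\le(1+\eta)\|z\|$. In case (F), it gives $\|z'^F\|\le(1/9+\eta)\|z\|$ for every $z$. Part 1 follows.

For part 2, write
$$g(x+a+\psi(a))-x'=e+P_Ea+P_F\psi(a)+\omega(a).$$
The remainder $\omega$ is $\eta$-Lipschitz, and $\|\omega(0)\|\le\eta\|\psi(0)\|$. For $|a'|\le2\delta$, the map $a\mapsto P_E^{-1}(a'-e^E-\omega^E(a))$ is a contraction of the $\delta$-ball into its interior. Exactly one point of $D$ therefore has an image with $E$-coordinate $a'$. The resulting graph is $C^1$ by the inverse function theorem, and has slope at most 1 by part 1.

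The solution $a_*$ for $a'=0$ satisfies $(9-\eta)|a_*|\le|e^E|+\eta\|\psi(0)\|$. The left side of (7) is at most $(1+\eta)|a_*|+\eta\|\psi(0)\|$, which proves (7). ∎

In particular, along a true orbit in $N_r(\Lambda)$, centered discs remain centered, and their radius can be doubled at each step until it reaches $r$.

The *tube* of a chain $x_0,\dots,x_q$ is
$$\mathcal T=\{y:g^j(y)\in B(x_j,3r)\text{ for }0\le j\le q\}.$$
For $y\in\mathcal T$ and a $k$-plane $\Pi$, let $J(y,\Pi)$ be the Jacobian of $Dg^q(y)$ on $\Pi$.

**Lemma 4 (Distortion and volume).** *Let $y,\tilde y\in\mathcal T$, and let $\Pi,\tilde\Pi$ be unstable at $x_0$.*

1. *If $y-\tilde y$ is unstable at $x_0$, or if we are in case (F), then $J(y,\Pi)\le CJ(\tilde y,\tilde\Pi)$.*
2. *In case (A), $\big|\ln J(y,\Pi)-\sum_{j<q}\int_0^1\chi(\varphi_tx_j)\,dt\big|\le C(1+\eta q)$.*
3. *Every affine plane $W$ parallel to $\Pi$ satisfies $\lambda_k(W\cap\mathcal T)\le C/\inf_{W\cap\mathcal T}J(\cdot,\Pi)$. Moreover, $\lambda_n(\mathcal T)\le C/\inf_{\mathcal T}J(\cdot,\Pi)$.*

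*Proof.* For part 1, put $z_j=g^j(y)-g^j(\tilde y)$, so that $\|z_j\|\le6r$. By Lemma 3, once $z_j$ is unstable it remains so and grows by a factor of at least 8 per step. In case (F), it shrinks by a factor of at least 4 per step while it is not unstable. Under either hypothesis, $\sum_j\|z_j\|\le C$.

The images of $\Pi$ and $\tilde\Pi$ along the two orbits are graphs of linear maps $\Theta_j,\tilde\Theta_j:E_{x_j}\to F_{x_j}$ of norm at most 1. A derivative with blocks $M_{11},M_{12},M_{21},M_{22}$ acts on these maps by
$$\Psi(\Theta)=(M_{21}+M_{22}\Theta)(M_{11}+M_{12}\Theta)^{-1}.$$
We have the identity
$$\Psi(\Theta)-\Psi(\tilde\Theta)=(M_{22}-\Psi(\tilde\Theta)M_{12})(\Theta-\tilde\Theta)(M_{11}+M_{12}\Theta)^{-1}.$$
By (L2), $\Psi$ has Lipschitz constant at most $(1+2\eta)/8\le1/4$. It also depends Lipschitz continuously on the blocks. Since the steps are uniformly $C^2$,
$$\|\Theta_{j+1}-\tilde\Theta_{j+1}\|\le\tfrac14\|\Theta_j-\tilde\Theta_j\|+C\|z_j\|.$$
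Hence $\sum_j\|\Theta_j-\tilde\Theta_j\|\le C$. The logarithm of the one-step Jacobian is Lipschitz in the point and the plane, so summing over $j$ proves part 1.

For part 2, measure volume on each image plane by its $E$-coordinate. This changes the total Jacobian by a bounded factor. Step $j$ then contributes $|\det(M_{11}+M_{12}\Theta_j)|=|\det P_E|\,e^{O(\eta)}$, and (L3) applies.

For part 3, consider the map sending $y\in W\cap\mathcal T$ to the $E$-coordinate of $g^q(y)-x_q$. It is injective by Lemma 3, its image lies in a ball of radius $3r$, and its Jacobian is at least $J(y,\Pi)/C$. A change of variables gives the first bound, and Fubini's theorem gives the second. ∎

The next lemma says that a small input cannot keep a disc away from any part of the attractor.

**Lemma 5 (Spreading).** *Let $0<\kappa\le\delta\le r$. There are $r'\in(0,r]$ and an integer $s_0$ such that the following holds for small $\rho$. For every input, all $x,y\in N_{r'}(\Lambda)$, and every centered disc $D$ over $y$ of radius $\delta$, the set $g^{s_0}(D)$ contains a disc over $x$ of radius $\delta$ whose offset has norm at most $\kappa$.*

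*Proof.* Cover $\Lambda$ by finitely many relatively open sets of diameter at most $r'$. Mixing gives a single integer $s_0\ge2$ such that, for all $x,y$ as above, some $z\in\Lambda$ satisfies $|z-y|\le2r'$ and $|\varphi_{s_0}z-x|\le2r'$.

We use the stable manifold theorem [13] for the uncontrolled system, in the following form. Through each $z\in\Lambda$ passes a graph over a ball of fixed radius in $F_z$, with slope at most $1/4$, whose points $w$ satisfy $|\varphi_jw-\varphi_jz|\le C|w-z|$ for all $j\ge0$. In case (A), this is the local weak stable manifold.

For small $r'$, this manifold is, near $y$, a graph over $F_y$ of slope at most $1/2$. Since $D$ has slope at most 1 over $E_y$, the contraction principle gives an intersection point $w\in D$ with $|w-y|\le Cr'$.

Take $\rho$ so small that $w_j=g^j(w)$ is within $r'$ of $\varphi_jw$ for $j\le s_0$. Consider the sequence
$$y,\ w_1,\ \dots,\ w_{s_0-1},\ x.$$
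Its points are within $Cr'$ of $\Lambda$. Its first and last errors have norm at most $Cr'$, and the others vanish. Here $C$ does not depend on $s_0$, so for small $r'$ this is a chain to which Lemma 3 applies.

The first image graph contains $w_1$ and is therefore centered. The subsequent graphs are centered until the last, whose offset has norm at most $Cr'$ by (7). It suffices to have chosen $r'$ with $Cr'\le\kappa$. ∎

### 6.3 From one missed deadline to an entropy bound

We now show that if every disc loses a definite amount of volume to a missed deadline, then these losses compound.

**Lemma 6 (Repeated loss).** *Suppose that $\lambda_n(Q)>0$ and that (6) holds with $r'\le r$. Let $\varepsilon>0$ and*
$$0<\delta\le\min\Big\{\frac r{2C_0^2},\ \frac{\varepsilon e^{-L}}{3C_0}\Big\}. \tag{8}$$
*Let $H$ be a positive integer and let $p\ge0$. Suppose that, for every input and every centered disc $D$ of radius $\delta$ over a point of $Y$, the points of $D$ whose trajectories avoid $Q^\varepsilon$ throughout some closed interval of length $\tau$ in $[0,H]$ have $\lambda_k$-measure at least $p$. Then*
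$$h_{\rm rec}(\tau,Q)\ge\frac p{CH}.$$

*Proof.* Fix an input and a horizon $T$. Let $K\subset Y$ be the compact set of states, at time $s_1$, of the $(T,\varepsilon/3,\tau,Q)$-recurrent trajectories starting in $Q$. Count time from $s_1$, and put
$$d_i(y,w)=\max_{0\le j\le iH}|g^j(y)-g^j(w)|,\qquad \Delta=C_0\delta.$$

Cover $N_r(\Lambda)$ by finitely many compact pieces, each having a $k$-plane $\Pi$ that is unstable at all its points. Fix a piece and an affine plane $W$ parallel to its $\Pi$. Let $K_W$ be the part of $K\cap W$ in this piece, and define
$$Z_i=\{w\in W\cap X:\ d_i(w,K_W)\le\Delta\}.$$
These sets decrease with $i$ and contain $K_W$. We claim that, when $s_1+(i+1)H\le T$,
$$\lambda_k(Z_i\setminus Z_{i+1})\ge\frac pC\,\lambda_k(Z_i). \tag{9}$$

Choose a maximal family $\{y_\nu\}\subset K_W$ with pairwise $d_i$-distances greater than $2\Delta$. Let $J_\nu$ be the Jacobian of $Dg^{iH}(y_\nu)$ on $\Pi$. Every point of $Z_i$ is within $d_i$-distance $3\Delta$ of some $y_\nu$, so by (8) it lies in the tube of the orbit of $y_\nu$. Differences of points of $W$ are unstable at $y_\nu$. Parts 1 and 3 of Lemma 4 therefore give
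$$\lambda_k(Z_i)\le C\sum_\nu J_\nu^{-1}.$$

The plane $W$ contains a centered disc of radius $\delta$ over $y_\nu$. By Lemma 3, it has a subset $W_\nu$, within $d_i$-distance $\Delta$ of $y_\nu$, that $g^{iH}$ maps onto a centered disc of radius $\delta$ over $g^{iH}(y_\nu)\in Y$. The sets $W_\nu$ are disjoint and lie in $Z_i$.

Apply the hypothesis to this image disc and the shifted input, and pull back using part 1 of Lemma 4. We obtain a subset of $W_\nu$, of measure at least $p/(CJ_\nu)$, whose trajectories avoid $Q^\varepsilon$ on some interval of length $\tau$ in $[iH,(i+1)H]$.

None of these points lies in $Z_{i+1}$. Indeed, by (2) and (8), a trajectory from $Z_{i+1}$ stays within $\varepsilon/3$ of a trajectory from $K_W$ up to time $(i+1)H$. It therefore comes within $2\varepsilon/3$ of $Q$ in every such interval. Summing over $\nu$ proves (9).

Iterating (9), integrating over the parallel planes, and summing over the pieces gives
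$$\lambda_n(K)\le C'\exp\Big(-\frac pC\Big\lfloor\frac{T-s_1}H\Big\rfloor\Big).$$
The first $s_1$ steps change volume by a bounded factor. The set of initial states served by the input therefore obeys the same bound, with a larger $C'$. The sets served by a spanning family cover $Q$, so $r_{\rm rec}(T,\varepsilon/3,\tau,Q)$ is at least $\lambda_n(Q)$ divided by this bound. Let $T\to\infty$. ∎

## 7 Lower Bounds and Exact Exponents

In this section, we match the upper bound of Theorem 2. We work under the following hypotheses.

**(H)** Assumption 4 holds, Assumption 3 holds with $u^\circ=0$, and $Q\subset X$ is a compact set whose interior meets $\Lambda$.

For small $\rho>0$, these hypotheses imply Assumption 2. By Assumption 3, every state in $X$ can be steered at time $s$ to all points of some open subset of $X$. By [11, 12], almost every uncontrolled orbit in the basin of a transitive $C^2$ hyperbolic attractor equidistributes with respect to a measure whose support is the attractor. Such an orbit enters $\operatorname{int}Q$.

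Both proofs below use the same double count. Let $D$ be a disc, let $\{(x,w):w\in D_x\}$ be a closed subset of $X\times D$, and put $X_w=\{x\in X:w\in D_x\}$. Suppose that a continuous function $\mathcal J>0$ on $X$ and positive numbers $a_1,a_2$ satisfy
$$\lambda_k(D_x)\ge\frac{a_1}{\mathcal J(x)}\quad(x\in X),\qquad \int_{X_w}\mathcal J\,d\lambda_n\le a_2\quad(w\in D). \tag{10}$$
Integrate $\mathcal J(x)\lambda_k(D_x)$ over a compact set $\mathcal A\subset X$ and exchange the integrals. This gives
$$\lambda_k\Big(\bigcup_{x\in\mathcal A}D_x\Big)\ge\frac{a_1}{a_2}\,\lambda_n(\mathcal A). \tag{11}$$

### 7.1 Periodically forced systems

**Theorem 3 (Exact exponent).** *Assume (H) in case (F). There is $\rho_0>0$, independent of $Q$, such that for every $0<\rho\le\rho_0$,*
$$0<\Gamma(\operatorname{int}Q)\le\underline\alpha(Q)\le\overline\alpha(Q)\le\Gamma(Q+).$$
*In particular, if $\Gamma(\operatorname{int}Q)=\Gamma(Q+)$, then*
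$$\lim_{\tau\to\infty}-\frac1\tau\ln h_{\rm rec}(\tau,Q)=\Gamma(\operatorname{int}Q)=\lim_{S\to\infty}-\frac1S\ln\inf_{u\in\mathcal U}\lambda_n\big(\mathcal A_u(\operatorname{int}Q,S)\big),$$
*and the same holds for $h^*_{\rm rec}$.*

*Proof.* By Theorems 1 and 2, only $\overline\alpha(Q)\le\Gamma(Q+)$ remains to be proved.

Take $\eta=1/10$ and the corresponding $r$. Apply Lemma 5 with radius and offset bound both equal to $r$, obtaining $r'$ and $s_0$. Choose $s_1$ as in (6). These choices determine $\rho_0$ and do not involve $Q$.

Fix $\varepsilon>0$ and $\delta$ satisfying (8). Fix an input and a centered disc $D$ of radius $\delta$ over a point of $Y$. For $x\in X$, let $x_j=g^j(x)$ be its orbit under the same input.

*Step 1: part of $D$ follows $x$.* Put $s_2=s_1+\lceil\log(r/\delta)\rceil$. By Lemma 3, $g^{s_2}(D)$ contains a centered disc of radius $r$ over a point of $Y$. By Lemma 5, $g^{s_2+s_0}(D)$ contains a disc of radius $r$ over $x_{s_2+s_0}\in Y$.

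Continue along the orbit $x_j$. Its errors vanish, so by (7) each step multiplies the norm of the offset by at most $1/9+2\eta<1/2$. At time $s_3=2s_2+s_0$, the offset has norm at most $\delta$. From then until time $H=s_3+\lceil\tau\rceil$, we keep discs of radius $\delta$ over $x_j$, each contained in the image of the previous one.

Define
$$D_x=\{w\in D:\ g^j(w)\in B(x_j,2\delta)\text{ for }s_3\le j\le H\}.$$
Let $\mathcal J(x)=J(x_{s_3},E_{x_{s_3}})$, computed for the chain $x_{s_3},\dots,x_H$. The set $D_x$ contains the preimage of the last disc. On this preimage, the Jacobian of $g^H$ along $D$ is at most $C'\mathcal J(x)$, by part 1 of Lemma 4 and the bound on the first $s_3$ steps. Hence $\lambda_k(D_x)\ge c/\mathcal J(x)$.

*Step 2: few states share a follower.* Fix $w\in D$ and $x^*\in X_w$. For $x\in X_w$, we have $|x_j-x_j^*|\le4C_0\delta$ for $s_3\le j\le H$. By (8), $x_{s_3}$ lies in the tube of $x^*_{s_3},\dots,x^*_H$. Property (L1) and parts 1 and 3 of Lemma 4 give
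$$\mathcal J(x)\le C\mathcal J(x^*),\qquad \lambda_n(X_w)\le C'/\mathcal J(x^*).$$
Thus (10) holds with $a_1$ and $a_2$ independent of $\tau$, the input, and $D$.

*Step 3: conclusion.* Suppose that $x\in\mathcal A_u(Q^{2\varepsilon},H)$ and $w\in D_x$. By (2) and (8), their trajectories are within $2\varepsilon/3$ of each other on $[s_3,H]$. The trajectory of $w$ therefore avoids $Q^\varepsilon$ on that interval. By (11), Lemma 6 applies with $p=c\,v(Q^{2\varepsilon},H)$, and gives
$$h_{\rm rec}(\tau,Q)\ge c\,\frac{v(Q^{2\varepsilon},\,s_3+\lceil\tau\rceil)}{s_3+\lceil\tau\rceil}.$$
Theorem 1 now yields $\overline\alpha(Q)\le\Gamma(Q^{2\varepsilon})$. Let $\varepsilon\to0$. ∎

**Remark 3.** Suppose that some uncontrolled trajectory starting in $\Lambda$ stays at a positive distance from $Q$. Then $\Gamma(Q+)$ is finite for small $\rho$. Indeed, fix a small $\delta$ and use the integer-time points of that trajectory as a chain. For small $\rho$, its errors have norm at most $\delta/4$ under every input, so (7) keeps all offsets at most $\delta$. For every input and every $S$, some controlled trajectory therefore follows it closely up to time $S$. By (2), a ball of radius $ce^{-LS}$ avoids a fixed neighborhood of $Q$, and (3) gives $\Gamma(Q+)\le nL$.

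### 7.2 Autonomous systems

For a flow, an input can slowly shift the state along its orbit, and this displacement is not contracted. We allow for it by adjusting the clock of the reference orbit.

Define the escape rate of the uncontrolled flow through an open set $O$ by
$$\gamma(O)=\limsup_{S\to\infty}-\frac1S\ln\lambda_n(\mathcal A_0(O,S)),$$
and put $\gamma(Q+)=\inf_{\varepsilon>0}\gamma(Q^\varepsilon)$. Remark 1 applies to $\gamma$ as well. We now display the dependence of the deadline exponents on $\rho$.

**Theorem 4 (Weak actuation).** *Assume (H) in case (A). For all sufficiently small $\rho>0$, we have $\underline\alpha_\rho(Q)>0$ and $\underline\alpha_\rho(Q)\ge\gamma(\operatorname{int}Q)$. Moreover,*
$$\limsup_{\rho\searrow0}\overline\alpha_\rho(Q)\le\gamma(Q+).$$
*In particular, if $\gamma(\operatorname{int}Q)=\gamma(Q+)$, then both deadline exponents converge to this escape rate as $\rho\searrow0$.*

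*Proof.* The zero input is admissible, so Theorem 1 gives $\Gamma(\operatorname{int}Q)\ge\gamma(\operatorname{int}Q)$. Theorem 2 then gives the claims about $\underline\alpha_\rho$.

Fix $\varepsilon>0$, a small $\eta>0$, and the corresponding $r$. Choose $\delta\le\min\{\eta,r/C_1\}$ satisfying (8), where the system constant $C_1$ is specified in Step 2. Apply Lemma 5 with radius $\delta$ and $\kappa=\eta\delta$, obtaining $r'$ and $s_0$. Choose $s_1$ as in (6). Finally, take $\rho$ so small that all these statements apply, and that controlled and uncontrolled trajectories from the same point of $X$ differ by at most $\min\{\eta\delta,\varepsilon/3\}$ over one unit of time.

Fix an input and a centered disc $D$ of radius $\delta$ over a point of $Y$. Put $q=\lceil\tau\rceil$ and $H=s_0+q$. For $x\in X$, write $\bar x=\varphi_{s_1}x$ and
$$\mathcal J(x)=\exp\int_0^q\chi(\varphi_t\bar x)\,dt.$$

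*Step 1: part of $D$ follows $x$ with an adjusted clock.* By Lemma 5, $g^{s_0}(D)$ contains a disc of radius $\delta$ over $x_0=\bar x$, with offset of norm at most $\eta\delta$. Set $t_0=0$.

Suppose that we have a disc of radius $\delta$ over $x_j=\varphi_{t_j}\bar x$, with offset $b_j+\theta_jf_0(x_j)$, where $b_j\in E^s_{x_j}$. Set
$$t_{j+1}=t_j+1+\theta_j,\qquad x_{j+1}=\varphi_{t_{j+1}}\bar x.$$
Since $\theta_j^2\le\delta^2\le\eta\delta$, the next step has error
$$e=-\theta_jf_0(x_{j+1})+e',\qquad \|e'\|\le C\eta\delta.$$
Provided that $\|e\|\le\delta$, Lemma 3 applies. By (L3), the two terms along $f_0$ in (7) cancel. The new offset therefore differs from $P_Fb_j$ by at most $C_2\eta\delta$, for a system constant $C_2\ge1$. Thus
$$|\theta_{j+1}|\le C_2\eta\delta,\qquad |b_{j+1}|\le\delta/9+C_2\eta\delta.$$
For small $\eta$, these bounds ensure that the new offset and the next error have norm at most $\delta$. The construction therefore continues up to $j=q$.

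Call $(t_j)_{0\le j\le q}$ a *schedule* if $t_0=0$ and $|t_{j+1}-t_j-1|\le C_2\eta\delta$ for all $j$. For small $\eta$, every schedule satisfies $|t_j-j|\le\eta j$. Let $D_x$ be the set of $w\in D$ for which some schedule satisfies
$$g^{s_0+j}(w)\in B(\varphi_{t_j}\bar x,2\delta)\qquad(0\le j\le q).$$
This relation is closed, because the set of schedules is compact. The set $D_x$ contains the preimage of the last disc constructed above.

Since $\chi$ is bounded, $\sum_{j<q}\int_0^1\chi(\varphi_tx_j)\,dt$ differs from $\ln\mathcal J(x)$ by at most $C\eta q$. Part 2 of Lemma 4 now gives
$$\lambda_k(D_x)\ge c\,e^{-C\eta q}/\mathcal J(x).$$

*Step 2: counting the schedules.* Fix $w\in D$. For each $x\in X_w$, choose a schedule witnessing $w\in D_x$. Record the integers $\lfloor(t_j-j)/\delta\rfloor$ at those $j$ that are multiples of $\lceil1/\eta\rceil$. Consecutive recorded integers differ by at most $2C_2+1$. There are therefore at most $(4C_2+3)^{\eta q}$ records.

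Suppose that $x$ and $x^*$ have the same record. Their schedules then satisfy $|t_j-t_j^*|\le(4C_2+1)\delta$ for all $j$. Both $\varphi_{t_j}\bar x$ and $\varphi_{t_j^*}\bar x^*$ are within $2C_0\delta$ of $g^{s_0+j}(w)$, so
$$|\varphi_{t_j^*}\bar x-\varphi_{t_j^*}\bar x^*|\le C\delta\qquad(0\le j\le q).$$
Consecutive times $t_j^*$ differ by at most 2. By (2), there is a system constant $C_1$ such that $\varphi_i\bar x\in B(\varphi_i\bar x^*,C_1\delta)$ for all integers $0\le i\le q'$, where $q'=\lfloor(1-\eta)q\rfloor$.

Thus $\bar x$ lies in the tube of the first $q'$ uncontrolled steps from $\bar x^*$. By parts 2 and 3 of Lemma 4, the set of all $x\in X$ for which $\bar x$ lies in this tube has volume at most $C'e^{C\eta q}/\mathcal J(x^*)$.

On this set we also have $\mathcal J(x)\le Ce^{C\eta q}\mathcal J(x^*)$. To see this, estimate $J(\bar x,E_{\bar x})$ by part 2 of Lemma 4 twice, once using the orbit of $\bar x$ and once using that of $\bar x^*$. The second use is allowed by (L1). Summing over the records gives
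$$\int_{X_w}\mathcal J\,d\lambda_n\le C'e^{C\eta q}.$$

*Step 3: conclusion.* Let $\mathcal A=\mathcal A_0(Q^{2\varepsilon},s_1+(1+\eta)q)$. Suppose that $x\in\mathcal A$ and $w\in D_x$. For $j<q$ and $t\in[0,1]$, the trajectory of $w$ at time $s_0+j+t$ is within $2C_0\delta e^L+\varepsilon/3\le\varepsilon$ of $\varphi_{t_j+t}\bar x$. It therefore avoids $Q^\varepsilon$ on $[s_0,H]$. By (11) and Lemma 6,
$$h_{\rm rec}(\tau,Q)\ge\frac{c\,e^{-C\eta q}\,\lambda_n(\mathcal A)}{s_0+q}.$$
Hence, for all sufficiently small $\rho$,
$$\overline\alpha_\rho(Q)\le(1+\eta)\gamma(Q^{2\varepsilon})+C\eta.$$
The constant $C$ depends on neither $\eta$ nor $\varepsilon$. Let $\rho\to0$, and then let $\eta$ and $\varepsilon$ tend to zero. ∎

**Corollary 1.** *Assume (H), and suppose that some uncontrolled trajectory starting in $\Lambda$ stays at a positive distance from $Q$. For every sufficiently small $\rho>0$, there are $0<\gamma_1\le\gamma_2<\infty$ such that, for all large $\tau$,*
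$$e^{-\gamma_2\tau}\le h_{\rm rec}(\tau,Q)\le h^*_{\rm rec}(\tau,Q)\le e^{-\gamma_1\tau}.$$

*Proof.* In case (F), combine Theorem 3 with Remark 3. In case (A), a ball of radius $ce^{-LS}$ around the initial point of that trajectory avoids a fixed neighborhood of $Q$ up to time $S$ under the zero input. Thus $\gamma(Q+)\le nL$, and Theorem 4 applies. ∎

## 8 Algorithm for Enforcing Recurrence at Exponentially Small Bit Rates

In this section, we attain the bound (5) causally. As in [3], the sensor measures the state exactly, can simulate the system, and sends bits to the controller over a noiseless channel.

### 8.1 Algorithm description

Take $S$, $b$, $\ell$, and $N$ as in Theorem 2, and fix $I\ge1$. The sensor and the controller store the codebook $\mathcal C_I$ of Lemma 2. Randomness is used only to construct it offline.

**Algorithm 1.** At each time $0,\ INS,\ 2INS,\dots$:

1. The sensor measures the state $x$.
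2. It finds an input in $\mathcal C_I$ whose trajectory from $x$ passes $I$ frames.
3. It sends the index of this input, using $\lceil\log|\mathcal C_I|\rceil$ bits.
4. The controller applies this input for the next $INS$ units of time.

### 8.2 Algorithm guarantees

**Theorem 5.** *Suppose that Assumption 1 and condition (4) hold, and that $N\ge1$. From every initial state in $X$, the trajectory produced by Algorithm 1 visits $Q$ in every closed time interval of length $\tau$. As $I\to\infty$, the limit superior of its bit rate is at most the right side of (5).*

*Proof.* The state lies in $X$ at every transmission, so step 2 always succeeds by Lemma 2. The trajectory therefore passes every frame. As in the proof of Theorem 2, it meets every deadline. This includes intervals that straddle a transmission, since the first block of each frame contains a visit. The bit rate is
$$\frac{\lceil\log|\mathcal C_I|\rceil}{INS}\le\frac1{NS}\log\frac2{1-b}+\frac{1+\log(CI)}{INS},$$
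with $C$ as in Lemma 2. The last term tends to zero as $I\to\infty$. ∎

Let $R(\tau,Q)$ be the infimum of $\limsup_{T\to\infty}\#\mathrm{bits}(T)/T$ over all algorithms, with a fixed transmission schedule, that meet every deadline from every state in $Q$.

**Corollary 2.** *Theorems 2, 3, and 4 and Corollary 1 remain true, under their respective hypotheses, with $R(\tau,Q)$ in place of $h^*_{\rm rec}(\tau,Q)$.*

*Proof.* By time $T$, an algorithm can generate at most $2^{\#\mathrm{bits}(T)}$ inputs, and these serve every initial state in $Q$. This counting argument from [3] gives $R\ge h^*_{\rm rec}$. All our upper bounds on $h^*_{\rm rec}$ in those statements come from (5), which holds for $R$ by Theorem 5. ∎

## 9 Conclusions and Future Work

We showed that, in a trapping region from all of which the interior of the target is reachable, the information needed for recurrence decays exponentially with the deadline. A blind search game bounds the exponent from below. For weakly actuated, periodically forced systems with a mixing hyperbolic attractor and controllable linearizations, this bound is exact outside countably many target sizes. For their autonomous counterparts, the exponents converge to the classical escape rate as the actuation vanishes, with the same kind of exception.

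Three questions remain open. First, we have not shown that the upper and lower exponents of an autonomous system agree at a fixed positive input amplitude. Second, our converse uses uniform hyperbolicity, whereas the upper bound does not. Third, Algorithm 1 predicts the state over exponentially long horizons, so it relies on exact sensing and an exact model. It would be useful to know how much of the saving survives disturbances and limited sensor precision.
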